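\documentclass[runningheads,a4paper]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\csltl}{\textsf{csLTL}}
\newcommand{\ltl}{\textsf{LTL}}
\newcommand{\tccp}{\textit{tccp}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\true}{\mathit{true}}
\newcommand{\hid}[1]{\tilde{\exists}_{#1}}
\newcommand{\nxt}{\mathsf{next}}
\newcommand{\store}{\mathsf{store}}

\title{A Short Correctness Proof for the \csltl\ Tableau, without Fairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Comini, Titolo and Villanueva proposed a tableau for \csltl, a linear
temporal logic whose atoms are constraints entailed by a growing store.
Their main result is that the tableau is sound and complete, and that it
terminates when eventualities are selected fairly.

In this paper we give a short, self-contained proof, which also shows that
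fairness is unnecessary. It rests on one observation: all the formulas that
recur along a branch are true under a single Boolean valuation. The printed
definitions need corrections, which we justify by counterexamples. We
interpret formulas over increasing sequences of stores, with decidable
entailment, and test consistency on the join of the constraints in a node.
Quantifiers are read as plain hiding, are renamed apart, and occur only in
the positions in which abstract diagnosis produces them.
\end{abstract}

\section{Introduction}

In the timed concurrent constraint language \tccp\ \cite{BGM00}, agents
communicate through a store that gains information and never loses it.
Comini, Titolo and Villanueva \cite{CTV13,CTV14} check a temporal property
$\phi$ of a \tccp\ program by \emph{abstract diagnosis}. This reduces the
task to the validity of an implication $\psi\to\phi$ of the logic \csltl,
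where $\psi$ is computed from the program and $\phi$ has no quantifiers. To
decide such implications, they adapt the one-pass tableau for propositional
\ltl\ of Gaintzarain et al.\ \cite{GHLN08,GHLNO09}. The main result of
\cite{CTV13} (Lemma~3 and Theorems~2--4 there) is that this algorithm
terminates under a fair strategy and is sound and complete.

The argument outlined in \cite{CTV13} is inherited from the propositional
case and has two separate parts. For termination, one bounds the set of all
labels, including those with the formulas that the tableau invents; shows
that complementary formulas within a stage close a branch; deduces that a
distinguished eventuality is always fulfilled; and uses fairness to reach
the other eventualities. For completeness, one unrolls a cyclic branch into
a trace and verifies the formulas of each stage at the corresponding
instant.

In this work, one structural induction (Lemma~\ref{lem:key}) serves both
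parts. Since the store only grows, it is eventually constant along a branch.
We may then forget the order of the stages and regard the formulas that
occur infinitely often as a single set, which turns out to be true under one
Boolean valuation. On a successful loop, this valuation is truth in a
constant trace, and completeness follows. On an infinite branch, it shows
that from some point on no eventuality is postponed, and termination follows
for \emph{every} strategy. No result about temporal logic is assumed.

The statements of \cite{CTV13} do not hold for all formulas with the
definitions exactly as printed. We keep its temporal rules and its loop
test, work with increasing sequences of stores, and use the consistency test
of the later version \cite{CTV14}. Quantifiers are read as plain hiding and
are removed at the root, for a class of formulas that contains those of
abstract diagnosis. Subsection~\ref{sec:app} explains why these points need
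attention. It also treats the printed consistency test for quantifier-free
formulas.

\section{Constraint System Linear Temporal Logic}\label{sec:logic}

A cylindric constraint system \cite{Sar93,BGM00} is a lattice of constraints
with join $\otimes$ and least element $\true$. We write $c\vdash d$ when $c$
is above $d$. For each variable $x$ there is a monotone operator $\hid{x}$
such that
\[
c\vdash\hid{x}c,\qquad
\hid{x}(c\otimes\hid{x}d)=\hid{x}c\otimes\hid{x}d,\qquad
\hid{x}\hid{y}c=\hid{y}\hid{x}c .
\]
For a finite set $V$ of variables, the composite $\hid{V}$ is idempotent and
obeys the same laws. To run the algorithm, one must be able to decide
$c_1\otimes\dots\otimes c_n\vdash c$ for constraints of the input.

A \emph{trace} is a sequence $r=s_0s_1\cdots$ of constraints with
$s_{i+1}\vdash s_i$. As in \cite{CTV13}, the greatest constraint is allowed
as a store. We write $r^k$ for $s_ks_{k+1}\cdots$ and $s^\omega$ for a
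constant trace. The operators $\otimes$ and $\hid{V}$ act on traces
pointwise.

\begin{definition}[\csltl]
Formulas are given by
$\phi::=c\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi\mid
\exists_x\phi$. The connectives $\neg$ and $\wedge$ are classical, and for
$r=s_0s_1\cdots$,
\begin{align*}
r&\models c &&\text{iff } s_0\vdash c,\\
r&\models\X\phi &&\text{iff } r^1\models\phi,\\
r&\models\phi\U\psi &&\text{iff for some $k\ge0$, $r^k\models\psi$ and
   $r^j\models\phi$ for all $j<k$},\\
r&\models\exists_x\phi &&\text{iff $r'\models\phi$ for some trace $r'$ with
   $\hid{x}r'=\hid{x}r$}.
\end{align*}
A set of formulas is \emph{satisfiable} if some trace satisfies all its
members.
\end{definition}

The logical constants are $\true$ and $\neg\true$. We use $\vee$ and $\to$
as the usual abbreviations, and $\Box\phi$ for $\neg(\true\U\neg\phi)$. The
\emph{constraint formulas} are $c$ and $\neg c$. Together with $\X\phi$ and
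$\neg\X\phi$ they form the \emph{elementary} formulas. A formula
$\phi\U\psi$ is an \emph{eventuality}, and $\psi$ is its \emph{goal}.

\begin{definition}[admissible sets]
A finite set $\Phi$ is \emph{admissible} if its members are generated by
\[
\psi::=\chi\mid\psi\wedge\psi\mid\psi\vee\psi\mid\X\psi\mid\chi\U\psi\mid
\exists_x\psi\qquad(\chi\text{ any quantifier-free formula})
\]
and its bound variables are renamed apart: each bound $x$ has one binder in
$\Phi$, and $\hid{x}c=c$ for every constraint $c$ occurring outside its
scope.
\end{definition}

Every finite quantifier-free set is admissible. The grammar also has a
production for each construction used by the abstract semantics of \tccp\
programs over a quantifier-free specification
\cite[Definition~3.5]{CTV14}.

\section{The decision procedure}

\subsection{Basic rules}

Quantifiers are removed first. Let $\Phi^\circ$ be the result of erasing all
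quantifiers from $\Phi$.

\begin{lemma}\label{lem:erase}
An admissible set $\Phi$ is satisfiable if and only if $\Phi^\circ$ is.
\end{lemma}

\begin{proof}
A model of $\Phi^\circ$ is a model of $\Phi$, because $\phi$ implies
$\exists_x\phi$ and quantifiers occur positively. For the converse, note
that if $\hid{V}c=c$, then $s\vdash c$ iff $\hid{V}s\vdash c$. Hence
\begin{itemize}
\item[$(*)$] the truth in $r$ of a quantifier-free formula whose constraints
are fixed by $\hid{V}$ depends only on $\hid{V}r$.
\end{itemize}
We show by induction along the grammar that, if $r=s_0s_1\cdots$ satisfies
$\psi$ and $V$ is the set of bound variables of $\psi$, then some
$u\models\psi^\circ$ has $\hid{V}u=\hid{V}r$. The lemma is the case
$\psi=\bigwedge\Phi$.

For $\chi$, take $u=r$. For a disjunction, apply the hypothesis to a true
disjunct, and for $\exists_x\psi_1$ apply it to the witness $r'$. For
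$\X\psi_1$ and $\chi\U\psi_1$, apply it to the witnessing suffix
$r^k\models\psi_1$ to get $u'$. Then
$u=(\hid{V}s_0)\cdots(\hid{V}s_{k-1})\,u'$ is increasing, and by $(*)$ it
satisfies $\chi$ at the same instants as $r$.

For $\psi_1\wedge\psi_2$, let $V_i$ and $u_i$ belong to $\psi_i$, and put
$u=\hid{V_2}u_1\otimes\hid{V_1}u_2$. Since
$\hid{V}u_2=\hid{V}r=\hid{V}u_1$, we have
$\hid{V_2}u=\hid{V_2}u_1\otimes\hid{V}u_2=\hid{V_2}u_1$. Thus
$\hid{V}u=\hid{V}r$, and $u\models\psi_1^\circ$ by $(*)$. Symmetrically,
$u\models\psi_2^\circ$. \qed
\end{proof}

The nodes of a tableau are labeled with finite sets of quantifier-free
formulas. For a set $L$, let $\store(L)$ be the join of the constraints
$c\in L$, the empty join being $\true$. A label $L$ is \emph{inconsistent}
if it contains a pair $\phi,\neg\phi$, or some $\neg c$ with
$\store(L)\vdash c$. Inconsistent labels are clearly unsatisfiable.

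A rule of Fig.~\ref{fig:rules} \emph{unfolds} a non-elementary member of a
label: in each child, that member is replaced by the formulas shown. In R6,
the \emph{context} $\Gamma$ consists of the other members of the label, and
$\Gamma^*=\bigvee_{\gamma\in\Gamma}\neg\gamma$ (which is $\neg\true$ if
$\Gamma$ is empty). For a set $L$ of elementary formulas, the only rule is
the passage to
\[
\nxt(L)=\{\phi\mid\X\phi\in L\}\cup\{\neg\phi\mid\neg\X\phi\in L\}
        \cup\{c\mid c\in L\}.
\]

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\setlength{\tabcolsep}{7pt}
\begin{tabular}{|c|c|c|c|}
\hline
 & formula & left (or only) child & right child\\ \hline
R1 & $\neg\neg\phi$ & $\phi$ & \\
R2 & $\phi\wedge\psi$ & $\phi,\ \psi$ & \\
R3 & $\neg(\phi\wedge\psi)$ & $\neg\phi$ & $\neg\psi$\\
R4 & $\neg(\phi\U\psi)$ & $\neg\phi,\ \neg\psi$
   & $\phi,\ \neg\psi,\ \neg\X(\phi\U\psi)$\\
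R5 & $\phi\U\psi$ & $\psi$ & $\phi,\ \neg\psi,\ \X(\phi\U\psi)$\\
R6 & $\phi\U\psi$ & $\psi$
   & $\phi,\ \neg\psi,\ \X((\Gamma^*\wedge\phi)\U\psi)$\\ \hline
\end{tabular}
\caption{The unfolding rules of \cite{CTV13}.}\label{fig:rules}
\end{figure}

The next lemma is standard. The argument for R6 goes back to
\cite{GHLN08,GHLNO09}.

\begin{lemma}\label{lem:local}
Let one of R1--R6 or $\nxt$ be applied to a consistent label $L$. Then $L$
is satisfiable if and only if the label of some child is.
\end{lemma}

\begin{proof}
Rules R1--R5 express logical equivalences. In R6, each child implies $L$.
Conversely, choose a model $r$ of $L=\Gamma\cup\{\phi\U\psi\}$ in which the
first instant $k$ satisfying $\psi$ is as small as possible. If $k=0$, then
$r$ satisfies the left child. Otherwise, for $0<j<k$ the suffix $r^j$
satisfies $\phi\U\psi$ and reaches $\psi$ sooner, so it cannot satisfy
$\Gamma$. Hence $r^j\models\Gamma^*\wedge\phi$, and $r$ satisfies the right
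child.

For $\nxt$, if $r\models L$ then $r^1\models\nxt(L)$, because stores grow.
If $r\models\nxt(L)$, then $\store(L)\cdot r$ is a trace, and it satisfies
$L$ by consistency. \qed
\end{proof}

\subsection{The systematic construction}

A label may have one \emph{distinguished} member; the root has none. An
eventuality in a node of a path is \emph{fulfilled} in that path if its goal
occurs in that node or in a later node of the path.

\begin{definition}[systematic tableau, after \cite{CTV13}]\label{def:alg}
Given an admissible $\Phi$, label the root with $\Phi^\circ$. While there is
an unmarked leaf $l$, with label $L$, perform the first applicable step.
\begin{enumerate}
\item If $L$ is inconsistent, mark $l$ \emph{closed}.
\item If $L$ has only constraint formulas, mark $l$ \emph{open}.
\item If $L$ labels a proper ancestor of $l$, and the path from the oldest
such ancestor to $l$ fulfills all its eventualities, mark $l$ \emph{open}.
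We call this path a \emph{successful loop}.
\item If $L$ has non-elementary members, choose any one and unfold it. For
an eventuality, use R5 if another member is distinguished, and R6 otherwise.
After R6, nothing is distinguished in the left child, and
$\X((\Gamma^*\wedge\phi)\U\psi)$ is distinguished in the right child. Rules
R1--R5 keep the distinguished member.
\item Give $l$ a child labeled $\nxt(L)$. If $\X\theta$ was distinguished,
$\theta$ becomes so.
\end{enumerate}
A finished tableau is \emph{closed} if all its leaves are closed, and
\emph{open} otherwise.
\end{definition}

The $\nxt$ steps divide a branch into \emph{stages}. We call a step to the
right child of R6 a \emph{deferral}. After a deferral, R6 is not used again
in the same stage. Let $S$ consist of $\true$ and the subformulas of
$\Phi^\circ$, and let
\[
K=\{\phi,\ \neg\phi,\ \X\phi,\ \neg\X\phi\mid\phi\in S\}.
\]

\begin{lemma}\label{lem:finite}
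\begin{enumerate}
\item There is no infinite sequence of consecutive unfoldings.
\item Every context is a subset of $K$. So is every label of a stage in
which nothing is distinguished.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Rules R2--R6 decrease the number of occurrences of $\wedge$ and $\U$
outside the scope of $\X$. Rule R1 does not increase it, and removes
negations.

(2) Both $K$ and the set $B$ of Boolean combinations of its members are
closed under R1--R5. Moreover, $K$ is closed under $\nxt$ and contains the
elementary members of $B$. We claim that, up to the deferral of a stage (or
throughout, if it has none), the undistinguished formulas lie in $K$, and
the distinguished one, if any, is $\phi\U\psi$ with $\phi\in B$ and
$\psi\in S$.

This holds at the root and is preserved until a deferral occurs. That
deferral therefore has $\Gamma\subseteq K$, so $\Gamma^*\wedge\phi\in B$.
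For the rest of the stage the undistinguished formulas lie in $B$. At its
end they are elementary, hence in $K$, and $\nxt$ restores the claim. \qed
\end{proof}

A \emph{run} is the sequence of labels of an infinite branch, or of a
successful loop repeated forever. Its labels are consistent, and by
Lemma~\ref{lem:finite}(1) it consists of infinitely many finite stages. Fix
a run, and let $H$ be the set of formulas that occur in infinitely many of
its labels. Call $\phi\U\psi$ \emph{pending} if it belongs to $H$ and $\psi$
does not. Define a valuation $v$, classical on $\neg$ and $\wedge$, by
\begin{gather*}
v(c)=1\iff\store(H)\vdash c,\qquad v(\X\phi)=v(\phi),\\
v(\phi\U\psi)=
\begin{cases}1&\text{if $\phi\U\psi$ is pending,}\\
v(\psi)&\text{otherwise.}\end{cases}
\end{gather*}
If nothing is pending, $v$ is just truth in the constant trace
$\store(H)^\omega$.

\begin{lemma}[recurring formulas]\label{lem:key}
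Every member of $H$ has value $1$.
\end{lemma}

\begin{proof}
We first observe that
\begin{equation}\label{eq:pending}
\text{if $\phi\U\psi$ is pending, then $\phi\in H$ and
$\neg\X(\phi\U\psi)\notin H$.}
\end{equation}
Nothing is pending on a successful loop, so consider an infinite branch,
beyond the last occurrence of $\psi$. There, every eventuality with goal
$\psi$ is unfolded to the right, which gives $\phi\in H$. If $\phi\U\psi$ is
once unfolded there by R6, then longer eventualities with goal $\psi$ carry
the distinction forever. So $\phi\U\psi$ is eventually unfolded only by R5,
and $\X(\phi\U\psi)$ is in the last label of every sufficiently late stage.
Elementary formulas stay until the end of their stage, so consistency
excludes $\neg\X(\phi\U\psi)$ from those stages. This
proves~\eqref{eq:pending}.

We now show by induction on $\theta$ that $\theta\in H$ implies
$v(\theta)=1$, and $\neg\theta\in H$ implies $v(\theta)=0$. A
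non-elementary member of $H$ is unfolded infinitely often. So, for R1--R4,
the formulas added in one of the children all belong to $H$.
\begin{itemize}
\item $\theta=c$. The first implication is immediate. Constraints are never
removed from a label and all come from $S$, so $\store(L)=\store(H)$ for all
late labels $L$. If $\neg c\in H$, consistency gives
$\store(H)\nvdash c$.
\item $\theta=\neg\phi$ or $\theta=\phi\wedge\psi$. Use R1--R3 and the
induction hypothesis.
\item $\theta=\X\phi$. By $\nxt$, $\theta\in H$ gives $\phi\in H$, and
$\neg\theta\in H$ gives $\neg\phi\in H$.
\item $\theta=\phi\U\psi$. If $\theta\in H$, then $\theta$ is pending or
$\psi\in H$, and either way $v(\theta)=1$. If $\neg\theta\in H$, then by R4
the set $H$ contains $\neg\psi$, and also $\neg\phi$ or $\neg\X\theta$. Were
$\theta$ pending, \eqref{eq:pending} would put both $\phi$ and $\neg\phi$ in
$H$, against the induction hypothesis. Hence $v(\theta)=v(\psi)=0$. \qed
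\end{itemize}
\end{proof}

\begin{lemma}[termination]\label{lem:term}
For every admissible $\Phi$, the construction of Definition~\ref{def:alg}
terminates, whatever choices are made.
\end{lemma}

\begin{proof}
Otherwise, by K\"onig's lemma, there is an infinite branch. Let $H$ and $v$
be as above.

Suppose that the branch has infinitely many deferrals. Goals lie in $S$, so
infinitely many deferrals have the same goal $\psi$. Then $\neg\psi\in H$,
and so $\psi\notin H$ by Lemma~\ref{lem:key}. Take one of these deferrals
beyond the last occurrence of $\psi$. From there on, every stage defers the
distinguished eventuality again, adding a conjunct to its left argument. By
Lemma~\ref{lem:finite}(2), some context $\Gamma$ is used infinitely often in
this process, so $\Gamma\subseteq H$. After its first use, $\Gamma^*$
remains a conjunct of the left argument, and each later deferral, followed
by R2, puts it in a label. So $\Gamma^*\in H$ too. This contradicts
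Lemma~\ref{lem:key}, since no Boolean valuation satisfies both $\Gamma$ and
$\Gamma^*$.

There are thus finitely many deferrals. A distinguished eventuality is
unfolded by R6 in its stage, so from some stage on nothing is distinguished.
In these late stages every eventuality is unfolded by R6, to the left, and
all labels are subsets of $K$. Two late stages therefore end with the same
label. Let $l$ be the last node of the second. Every eventuality above $l$
is fulfilled by the time $l$ is reached: unfolding it either produces its
goal or passes an eventuality with the same goal to the next stage, and the
latter does not happen in the stage of $l$. So step~3 applies to $l$, and
$l$ has no child, a contradiction. \qed
\end{proof}

\subsection{Soundness and completeness}

\begin{theorem}[soundness]\label{th:sound}
An admissible set with a closed systematic tableau is unsatisfiable.
\end{theorem}

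\begin{proof}
The leaves are unsatisfiable, hence so is the root by
Lemma~\ref{lem:local}. Apply Lemma~\ref{lem:erase}. \qed
\end{proof}

\begin{theorem}[completeness]\label{th:compl}
Let $\Phi$ be admissible. Under any strategy, Definition~\ref{def:alg}
yields a finite tableau, which is closed if $\Phi$ is unsatisfiable and open
if $\Phi$ is satisfiable.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:term} and Theorem~\ref{th:sound}, it remains to show that
$\Phi$ is satisfiable when there is an open leaf. Let $L$ be its label. If
the leaf was marked in step~2, then $\store(L)^\omega\models L$. If it was
marked in step~3, repeat its loop forever. Then $L\subseteq H$ and nothing
is pending, so $\store(H)^\omega\models L$ by Lemma~\ref{lem:key}.
Lemmas~\ref{lem:local} and~\ref{lem:erase} carry satisfiability back to
$\Phi$. \qed
\end{proof}

\subsection{Application and scope of the tableau}\label{sec:app}

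The two theorems give the test that abstract diagnosis needs: if
$\{\psi,\neg\phi\}$ is admissible, then $\psi\to\phi$ is valid exactly when
the tableau for $\{\psi,\neg\phi\}$ is closed. We now compare our
conventions with the printed ones. Nothing below is used in the proofs
above.

\paragraph{Traces and consistency.}
In \cite{CTV13}, formulas are evaluated on \emph{conditional} traces, where
an atom is tested against the positive condition of a state. The rule $\nxt$
relies on the property, stated there, that $c$ always implies $\X c$. Our
traces are the sequences of positive conditions of the stutter-free
conditional traces with this property. The models built in \cite{CTV13} are
of this kind.

\begin{example}
Let $c$ and $d$ be incomparable. No store satisfies
$\{c,d,\neg(c\otimes d)\}$. The test of \cite{CTV13} compares constraints
only in pairs, and leaves this node open. This is why we use $\store(L)$, as
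in \cite[Definition~4.8]{CTV14}.
\end{example}

\begin{remark}
For quantifier-free sets, our proof also covers the pairwise test, if the
stuttering states of \cite{CTV13} are allowed. By definition,
$\mathit{stutt}(N)\cdot r\models c$ iff $c$ entails no member of $N$ and
$r\models c$, where $\true\notin N$. Read this clause coinductively, admit
all conditional traces on which $c$ always implies $\X c$, and count $\true$
as a member of each label in the pairwise test. That test is sound, since
the atoms true at an instant are closed under consequences of a single atom.
Write $N(L)=\{c\mid\neg c\in L\}$. Use the state $\mathit{stutt}(N(L))$ in
place of $\store(L)$ in Lemma~\ref{lem:local} and Theorem~\ref{th:compl},
likewise for $H$, and let $v(c)$ be the truth value of $c$ in
$\mathit{stutt}(N(H))^\omega$. Pairwise consistency is exactly what the
atomic cases then require, and the other cases are unchanged.
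\end{remark}

\paragraph{Quantifiers.}
The rule of \cite{CTV13} replaces $\exists_x\phi$ by $\phi$ during the
construction. There is no rule for $\neg\exists_x\phi$, although R6 can
create such a formula from a context. Erasing at the root avoids this
problem. The restriction to admissible sets cannot simply be dropped.

\begin{example}
The trace $\true^\omega$ satisfies both
\[
\{\exists_x\X(x{=}1),\ \X\neg(x{=}1)\}\qquad\text{and}\qquad
\{\Box\,\exists_x(\neg(x{=}1)\wedge\X(x{=}1))\},
\]
but each set becomes unsatisfiable when $\exists_x$ is erased. So the rule
is unsound when variables clash, and also under $\Box$.
\end{example}

Finally, the semantics in \cite{CTV13} asks the witness for $\exists_x\phi$
to be \emph{$x$-self-sufficient}, so that its first condition says nothing
about $x$. Then $\exists_x(x{=}1)$ is unsatisfiable while its tableau is
open, contrary to Lemma~2 and Theorem~3 of that paper. We have omitted this
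requirement. As quantifiers occur positively in admissible sets, imposing it
can only remove models, so Theorem~\ref{th:sound} holds with it as well.

\section{Conclusions}

For admissible sets interpreted over increasing stores, the \csltl\ tableau
is sound and complete, and it terminates under every strategy. An
implementation therefore needs no fair scheduling of eventualities.

The algorithm is due to \cite{CTV13,CTV14}. Rule R6, and the idea that a
repeated context is contradictory, come from Gaintzarain et al.\
\cite{GHLN08,GHLNO09}; Br\"unnler and Lange \cite{BL08} use histories in a
similar way. Reynolds \cite{Rey16} gives a tree-shaped tableau for
propositional \ltl\ that has a pruning rule instead of contexts. These
propositional systems must handle models that change forever. The induction
in Lemma~\ref{lem:key} follows the usual pattern for Hintikka sets, and it
is folklore that finitely many persistent atoms eventually stop changing.
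What we add is the use of one time-independent valuation, with pending
eventualities counted as true, to obtain both termination and completeness.
Decidability results for a related logic of timed concurrent constraint
programs were proved by Valencia \cite{Val05}.

The proof depends on the persistence of atoms. It does not cover the
extension to streams in \cite[Section~6]{CTV13}, where an atom describing
the current value of a stream may become false again.

\begin{thebibliography}{9}

\bibitem{BGM00}
de Boer, F.S., Gabbrielli, M., Meo, M.C.: A timed concurrent constraint
language. Information and Computation 161(1), 45--83 (2000)

\bibitem{BL08}
Br\"unnler, K., Lange, M.: Cut-free sequent systems for temporal logic.
Journal of Logic and Algebraic Programming 76(2), 216--225 (2008)

\bibitem{CTV13}
Comini, M., Titolo, L., Villanueva, A.: Towards an effective decision
procedure for LTL formulas with constraints. In: Proceedings of WLPE 2013.
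arXiv:1308.4171 (2013)

\bibitem{CTV14}
Comini, M., Titolo, L., Villanueva, A.: Abstract diagnosis for tccp using a
linear temporal logic. Theory and Practice of Logic Programming 14(4--5)
(2014). arXiv:1405.3675

\bibitem{GHLN08}
Gaintzarain, J., Hermo, M., Lucio, P., Navarro, M.: Systematic semantic
tableaux for PLTL. Electronic Notes in Theoretical Computer Science 206,
59--73 (2008)

\bibitem{GHLNO09}
Gaintzarain, J., Hermo, M., Lucio, P., Navarro, M., Orejas, F.: Dual systems
of tableaux and sequents for PLTL. Journal of Logic and Algebraic
Programming 78(8), 701--722 (2009)

\bibitem{Rey16}
Reynolds, M.: A traditional tree-style tableau for LTL. arXiv:1604.03962
(2016)

\bibitem{Sar93}
Saraswat, V.A.: Concurrent Constraint Programming. MIT Press (1993)

\bibitem{Val05}
Valencia, F.D.: Decidability of infinite-state timed CCP processes and
first-order LTL. Theoretical Computer Science 330(3), 577--607 (2005)

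\end{thebibliography}
\end{document}
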